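# On the Limits of Tractability of the Fixed Point Problem: The String-Rewriting Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point (FP) problem asks, for a string $\alpha$ and a finite convergent string rewriting system, whether $\alpha W$ is equivalent to $W$ for some string $W$. Akçam, Cornell, Hono, Narendran and Pulver solved it in polynomial time for dwindling systems. We determine how far this result extends, measuring a system by the number of steps needed to normalize an innermost redex. We prove that:

(i) if one step suffices, i.e., the system is forward-closed, then FP is in polynomial time, with the system as part of the input;

(ii) if $k$ steps suffice, then the running time and the length of a shortest fixed point are bounded by polynomials of degree $O(k)$, and degree $\Omega(k)$ is necessary, unconditionally for the length and under the Exponential Time Hypothesis for the time;

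(iii) a sublinear number of steps is always bounded, whereas FP is undecidable for one fixed system with a linear number of steps;

(iv) the existence of a common fixed point for a list of strings is PSPACE-complete for forward-closed systems, although it is polynomial for dwindling systems.

**Keywords:** convergent string rewriting systems, fixed point problem, forward closure, finite variant property, lower bounds

## Introduction

Equational unification starts from terms and looks for a substitution. Akçam et al. [ACHNP21] study problems that start from substitutions and look for terms. The simplest of these is the Fixed Point problem. If the substitution describes the body of a loop, a solution is an expression whose value the loop preserves. When all function symbols are unary, this amounts to solving $\alpha W\approx W$ modulo a string rewriting system (SRS).

FP is decidable in polynomial time for monadic convergent systems [OND98], and it is in NP for length-reducing convergent systems, as a case of conjugacy [NOW84]. In [ACHNP21] it is shown to be undecidable for convergent systems and polynomial for *dwindling* convergent systems. That paper leaves *forward-closed* systems for future work.

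A dwindling system has the following property: if a letter is appended to an irreducible string, at most one rewrite step restores a normal form. This property defines the forward-closed systems, whose rules may also preserve or increase length. More generally, call a system *$k$-bounded* if $k$ steps suffice, and say that it has *linear cost* if the number of steps is at most linear in the length of the string. We show that a system which is not bounded has at least linear cost infinitely often, and we locate FP at each level of this scale.

Table 1 summarizes the situation, with the results of this paper in boxes. Here $I$ is the size of the input, $\varepsilon>0$ is an absolute constant, and ETH is the Exponential Time Hypothesis.

| | Dwindling | Forward-closed | $k$-bounded, $k$ fixed | Linear cost |
|---|---|---|---|---|
| FP | P | $\boxed{\text{P}}$ | $\boxed{\text{time } I^{O(k)}}$ $\boxed{\text{not } O(I^{\varepsilon k}) \text{ for large } k \text{, under ETH}}$ | $\boxed{\text{undecidable}}$ |
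| Common FP | $\boxed{\text{P}}$ | $\boxed{\text{PSPACE-complete}}$ | $\boxed{\text{PSPACE-complete}}$ | $\boxed{\text{undecidable}}$ |

*Table 1. Fixed point problems for finite convergent string rewriting systems.*

Bounded systems are of interest in protocol analysis. By Bouchard et al. [BGLN13], they are the convergent systems with the *finite variant property* of Comon-Lundh and Delaune [CD05].

The closest earlier work on forward-closed SRS is by Hono, Narendran and Veras [HNV16]. They compute normal forms on a pushdown stack, and so decide equations $\alpha W\approx\beta$. Damanik and Tiu [DT26] study divisibility equations for erasing systems. In these problems the unknown occurs only once. We use the stack of [HNV16], but it does not suffice when $W$ occurs twice: the Common Term problem $\alpha W\approx\beta W$ is undecidable already for dwindling systems [ACHNP21]. We know of no earlier proof that FP is even decidable for forward-closed SRS.

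## Notation and Preliminaries

We refer to [BO93] for background. **All systems in this paper are finite and convergent.** Our algorithms take convergence, and any stated bound $k$, as promises about the input.

Let $R$ be an SRS over $\Sigma$. Its *size* is $n=|\Sigma|+\sum_{l\to r\in R}(|l|+|r|)$, and we assume $n\ge2$. We write $\lambda$ for the empty string, $\approx$ for the congruence generated by $R$, and $x{\downarrow}$ for the normal form of $x$. The $i$-th letter of $x$ is $x_{[i]}$, and $x_{(i,j]}=x_{[i+1]}\cdots x_{[j]}$. For sets of strings, $AB$, $A^2$ and $A^3$ denote concatenations.

The irreducible strings are accepted by the usual pattern-matching DFA, which can be built in polynomial time. It has a dead state and at most $n$ *live* states, namely those reached by irreducible strings. Let $st(x)$ be the state reached on $x$. If $st(x)=st(x')$, then $xz$ is irreducible iff $x'z$ is.

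An *innermost redex* is a reducible string $xa$ with $x$ irreducible and $a\in\Sigma$. Its *cost* is the least number of steps in which it rewrites to its normal form. Let $\mathrm{cost}_R(m)$ be the largest cost of an innermost redex of length at most $m$, or $0$ if there is none. The system $R$ is:

- *dwindling* iff in each rule the right-hand side (rhs) is a proper prefix of the left-hand side (lhs), e.g., $abc\to ab$;
- *$k$-bounded* iff $\mathrm{cost}_R(m)\le k$ for all $m$;
- *forward-closed* iff it is $1$-bounded [BGLN13, HNV16];
- *of linear cost* iff $\mathrm{cost}_R(m)=O(m)$.

A dwindling rule rewrites an innermost redex $xa$ to a prefix of $x$. Hence dwindling systems are forward-closed.

## Motivation and Problem Statements

### Fixed Point Problem (FP)

**Input:** An SRS $R$ over $\Sigma$ and a string $\alpha\in\Sigma^+$.

**Question:** Is there a string $W$ with $\alpha W\approx W$?

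Such a $W$ is a *fixed point* of $\alpha$. Its normal form is then a fixed point too.

*Example 1.* The following system is forward-closed:
$$pa\to aq,\qquad qa\to ap,\qquad qb\to b,\qquad ss'\to s\quad(s,s'\in\{p,q\}).$$
The strings $ab,\ a^3b,\ a^5b,\dots$ are fixed points of $p$, and none of their proper prefixes is. The algorithm of [ACHNP21] relies on each letter of a minimal fixed point being forced by the preceding letters. That property fails here.

*Example 2.* The one-rule system $qa\to aq$ is not bounded, since $q^ma$ has cost $m$. In Example 1, the rules $ss'\to s$ prevent such cascades.

A loop whose body has several branches leads to the following variant.

### Common Fixed Point Problem (CFP)

**Input:** An SRS $R$ over $\Sigma$ and strings $\alpha_1,\dots,\alpha_r\in\Sigma^+$.

**Question:** Is there a string $W$ with $\alpha_iW\approx W$ for all $i$?

## 1. Fixed Point Problem

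### 1.1. Fixed Point Problem for Systems of Linear Cost

Fix a deterministic two-counter machine for which it is undecidable whether a given configuration leads to the halting state $q_H$ [Min67]. We encode the configuration with state $q$ and counters $i,j$ as
$$\triangleright\,c^i\,q\,d^j\,\triangleleft .$$

A move of the machine replaces the substring $eqf$, where $e\in\{\triangleright,c\}$ and $f\in\{d,\triangleleft\}$, by a string $w(e,q,f)=e'q'f'$. Here $e'$ is $e$, $ec$ or $\lambda$, according to whether the first counter is kept, incremented or decremented. The last case occurs only for $e=c$. The string $f'$ is defined symmetrically. After halting, we erase the configuration by setting
$$w(c,q_H,f)=q_Hf,\qquad w(\triangleright,q_H,d)=\triangleright\, q_H,\qquad w(\triangleright,q_H,\triangleleft)=\lambda .$$

Let $C_t$ be the result of $t$ such moves from a configuration $C$, where a move leaves $\lambda$ unchanged. The machine halts from $C$ iff $C_t=\lambda$ for some $t$.

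Take a new letter $a$. The system $R_0$ has the following rules, for all states $q$ and all $e,f$ as above:
$$d\,f\,a\to d\,a\,f,\qquad e\,q\,f\,a\to a\,w(e,q,f),\qquad e\,a\to a\,e .$$

**Theorem 1.1.** *The fixed system $R_0$ is convergent and satisfies $\mathrm{cost}_{R_0}(m)\le m$. Its fixed point problem is undecidable.*

*Proof.* A step preserves the number of $a$'s. It moves one of them to the left and leaves the earlier ones in place. The tuple of positions of the $a$'s therefore decreases lexicographically, so $R_0$ terminates. Every lhs contains exactly one $a$, at its end, and no lhs is a suffix of another. Thus there are no overlaps, and $R_0$ is confluent.

An innermost redex has the form $xa$. During its reduction, the part before the last $a$ remains a prefix of $x$, and hence irreducible. Every step therefore moves the last $a$ to the left, which can happen at most $|x|$ times.

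For a configuration $C$ we have $Ca\to^*aC_1$. Indeed, rules of the first kind bring $a$ to the end of $eqf$, a rule of the second kind performs the move, and rules of the third kind bring $a$ to the front. Hence $Ca^t\approx a^tC_t$. If $C_t=\lambda$, then $a^t$ is a fixed point of $C$.

Now suppose that no $C_t$ is empty. Write an arbitrary irreducible string as $W=a^tY$, where $Y$ does not begin with $a$. Then $CW\approx a^tC_tY$. An lhs occurring in $a^tC_tY$ would have to end in $Y$ and begin before $Y$. It would then contain the last letter $\triangleleft$ of $C_t$, followed by a letter other than $a$, and no lhs does. So $a^tC_tY$ is irreducible and longer than $W$, and $W$ is not a fixed point.

Thus $C$ has a fixed point iff the machine halts from $C$. ∎

### 1.2. Fixed Point Problem for Forward-Closed Systems

Throughout this subsection $R$ is forward-closed. If $\alpha W\approx W$, then a stack that starts with $\alpha{\downarrow}$ and reads $W$ ends up holding $W{\downarrow}$. In between, its output may run ahead of its input or lag behind it. The main step is to show that the difference always belongs to a list of strings that can be computed in polynomial time, without knowing $W$. To do so, we compare the behaviour of all the powers of $\alpha$.

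Let $F$ consist of $\lambda$, the letters, and all substrings of the sides of the rules. For an irreducible string $x$ and any string $y$, the *run of $x$ on $y$* is the sequence $x_i=(x\,y_{(0,i]}){\downarrow}$, for $0\le i\le|y|$. By forward closure, we can write step $i$ of the run as
$$x_{i-1}=p_iu_i,\qquad x_i=p_iv_i,\qquad u_i\,y_{[i]}\approx v_i,\qquad u_i,v_i\in F .$$
Here either $u_iy_{[i]}\to v_i$ is a rule, or $u_i=\lambda$ and $v_i=y_{[i]}$. We say that the step *keeps* $|p_i|$ letters.

Each step changes the length by at most $n$. In particular, normal forms can be computed in polynomial time. Induction on $j-i$ gives the following fact.

> (∗) If $x_i=Pz$ and the steps $i+1,\dots,j$ all keep at least $|P|$ letters, then $x_j=Pz'$ with $z\,y_{(i,j]}\approx z'$.

**Lemma 1.2.** *Consider the run of $x$ on $y$, and let $X=(xy){\downarrow}$ and $M=|X|$.*

*(a) If $P$ is a prefix of exactly one of $x$ and $X$, then $x_i\in PF$ for some $i$.*

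*(b) There are factorizations $x=x'x''$ and $y=y'y''$, and some $f\in F$, such that $x''y'\approx f$ and $X=x'\,(fy''){\downarrow}$.*

*(c) There are indices $0=j_0\le\dots\le j_M\le|y|$ and strings $g_0=x,g_1,\dots,g_M$, each in $F$ or a suffix of $x$, such that*
$$x\,y_{(0,j_h]}\approx X_{(0,h]}\,g_h,\qquad g_h\,y_{(j_h,|y|]}\approx X_{(h,M]}\qquad(0\le h\le M),$$
$$g_{h-1}\,y_{(j_{h-1},j_h]}\approx X_{[h]}\,g_h\qquad(1\le h\le M).$$

*Proof.* (a) For some $i$, exactly one of $p_iu_i$ and $p_iv_i$ has the prefix $P$. Then $|p_i|<|P|$, so in that string $P$ is followed by a suffix of $u_i$ or of $v_i$.

(b) If $y=\lambda$, take $x''=f=\lambda$. Otherwise choose a step $i$ that keeps the fewest letters, and put $x'=p_i$, $y'=y_{(0,i]}$ and $f=v_i$. Apply (∗) to the steps up to $i$ and to the steps after $i$.

(c) Let $j_h$ be the least $j$ such that $|x_j|\ge h$ and all steps after $j$ keep at least $h$ letters. It exists because $j=|y|$ qualifies, and it is nondecreasing in $h$. By (∗), $x_{j_h}=X_{(0,h]}g_h$ for some $g_h$, and the displayed relations hold. If $j_h=0$, then $g_h$ is a suffix of $x$. Otherwise, by minimality, step $j_h$ keeps fewer than $h$ letters, so $g_h$ is a suffix of $v_{j_h}$. ∎

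Let $S=\{(\alpha^i){\downarrow}\mid i\ge0\}$. The counting in the next proof adapts the path-averaging argument known from vertex-transitive graphs; see, e.g., [Bab91].

**Lemma 1.3.** *If $\alpha$ has a fixed point, then $S$ is finite. If $S$ is finite, then its elements are shorter than $L=n|F||\alpha|$, and $|S|\le 2+4|\Sigma||F|L$.*

*Proof.* Let $W$ be an irreducible fixed point. The run of any $s\in S$ on $W$ ends in $W$. Hence $|s|\le(n+1)|W|$, and $S$ is finite.

Now assume that $S$ is finite. Suppose that $y$ is a power of $\alpha$ whose normal form $X$ has length $M\ge L$. Apply Lemma 1.2(c) with $x=\lambda$, so that every $g_h$ is in $F$. Two indices $h<h'$ have the same triple
$$\bigl(st(X_{(0,h]}),\ g_h,\ j_h\bmod|\alpha|\bigr).$$
Put $w=y_{(j_h,j_{h'}]}$ and $u=X_{(h,h']}\neq\lambda$. Then $g_hw\approx ug_h$, so for every $e\ge0$
$$y_{(0,j_h]}\;w^e\;y_{(j_h,|y|]}\ \approx\ X_{(0,h]}\;u^e\;X_{(h,M]} .$$
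The left side is a power of $\alpha$, since $|\alpha|$ divides $|w|$. The right side is irreducible, since $u$ labels a loop of the DFA. This makes $S$ infinite, a contradiction.

Let $\sigma=|S|$. The elements of $S$ are then the distinct strings $s_i=(\alpha^i){\downarrow}$, for $0\le i<\sigma$. Suppose that $P$ is a prefix of exactly $\mu$ of them. There are $\mu(\sigma-\mu)$ pairs $i<j$ such that $P$ is a prefix of exactly one of $s_i,s_j$.

For such a pair, the run of $s_i$ on $s_{j-i}$ ends in $s_j$. By Lemma 1.2(a), it passes through a string $Pf$, with $f\in F$, at some time $\tau<L$. The triple $(f,\tau,j-i)$ determines the rest of the run. It therefore determines $s_j$, and hence $j$ and $i$. Thus
$$\mu(\sigma-\mu)\le|F|L\sigma .$$

Take a longest string $P_0$ that is a prefix of more than $\sigma/2$ elements of $S$. At most one of these elements equals $P_0$. So for some letter $a$, the string $P=P_0a$ satisfies $(\sigma/2-1)/|\Sigma|\le\mu\le\sigma/2$. The displayed inequality gives $\mu\le2|F|L$, and the bound on $\sigma$ follows. ∎

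By computing successive powers of $\alpha$, we can therefore in polynomial time either list $S$ or conclude that there is no fixed point. Assume from now on that $S$ has been listed. We define three sets of strings.

- $G$ consists of $F$ and all substrings of elements of $S$. It is closed under substrings, and so is $G^2$.
- For live states $q,q'$ and strings $y\in G^2$ and $f\in F$, let $U(q,q',y,f)$ be the set of strings $u$ that lead from $q$ to $q'$ and satisfy $uy\approx f$. The set $K$ contains one arbitrarily chosen string from each nonempty $U(q,q',y,f)$.
- $D$ consists of all substrings of the strings in $\{z{\downarrow}\mid z\in G^3\}\cup GK$.

**Lemma 1.4.** *The sets $G$, $K$ and $D$ can be listed in polynomial time.*

*Proof.* Only $K$ needs an argument. Every $u\in U(q,q',y,f)$ is irreducible, and its run on $y$ ends in $f{\downarrow}$. Hence $|u|\le|f{\downarrow}|+n|y|$.

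As in [HNV16], consider a pushdown automaton that pushes its input and may replace an lhs on top of the stack by the corresponding rhs. Let it accept when the stack holds $f{\downarrow}$. It has polynomial size, and by forward closure it accepts exactly the strings equivalent to $f$.

Intersect its language with the regular set $\{uy\mid u\text{ leads from }q\text{ to }q'\}$. Emptiness of the result can be tested in polynomial time. If it is nonempty, further emptiness tests with prescribed prefixes produce a member letter by letter. By the length bound, polynomially many tests suffice. ∎

Let $W$ be an irreducible fixed point of $\alpha$, of length $N$. Write $W_i=W_{(0,i]}$ and $Z_i=W_{(i,N]}$. A *cut* of $W$ is a triple $(j,h,g)$, with $0\le j,h\le N$ and $g\in G$, such that
$$\alpha W_j\approx W_h\,g\qquad\text{and}\qquad g\,Z_j\approx Z_h .$$
Informally, $j$ letters have been read and $h$ letters have been produced.

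**Lemma 1.5.** *For every cut $(j,h,g)$, the substring $W_{(\min(j,h),\,\max(j,h)]}$ belongs to $D$.*

*Proof.* Say that $s\in S$ *covers $m$ at time $t$*, with *remainder* $z$, if
$$(sW_t){\downarrow}=W_m\,z\qquad\text{and}\qquad z\,Z_t\approx Z_m .$$
We need three facts.

1. At time $N$, every $s\in S$ covers every $m\le N$, because $sW\approx W$.
2. If $s$ covers $m$ with remainder $z$, and $m'\le m$, then at the same time it covers $m'$ with remainder $W_{(m',m]}z$.
3. Suppose that $s$ covers $m$ at time $t$, and that either $t=0$ or $s$ does not cover $m$ at time $t-1$. Then the remainder is in $G$.

Only the third needs proof. For $t=0$, the remainder is a suffix of $s$. For $t>0$, write step $t$ of the run of $s$ on $W$ as $pu\mapsto pv$. If $|p|\ge m$, then $p=W_mp'$ and $p'uZ_{t-1}\approx p'vZ_t\approx Z_m$, so $s$ would cover $m$ at time $t-1$. Hence $|p|<m$, and the remainder is a suffix of $v$.

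The case $j=h$ of the lemma is trivial. Two cases remain.

*Case (a): $h<j$.* Let $t$ be the first time at which **every** element of $S$ covers $j$. By fact 3, some $s\in S$ has $(sW_t){\downarrow}=W_jz$ with $z\in G$. For $s'=(\alpha s){\downarrow}\in S$ we obtain
$$s'W_t\approx\alpha W_jz\approx W_h\,gz .$$
Since $s'$ also covers $j$ at time $t$, the string $W_j$ is a prefix of $(W_hgz){\downarrow}$. By Lemma 1.2(b), this normal form is $x'(fy''){\downarrow}$ with $|x'|\le h$ and $fy''\in G^3$. So $W_{(h,j]}$ is a substring of $(fy''){\downarrow}$, and it belongs to $D$.

*Case (b): $j<h$.* Let $t$ be the first time at which **some** element of $S$ covers $j$. By fact 3, every element that covers $j$ at time $t$ has its remainder in $G$. Choose such an element $s$, with remainder $z$. Put $y=gz\in G^2$ and $s'=(\alpha s){\downarrow}$. Then
$$s'W_t\approx W_h\,y\qquad\text{and}\qquad yZ_t\approx gZ_j\approx Z_h .$$
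Lemma 1.2(b) gives $m\le h$, a factorization $y=y'y''$ and some $f\in F$ such that, with $u_0=W_{(m,h]}$,
$$u_0y'\approx f\qquad\text{and}\qquad(s'W_t){\downarrow}=W_m\,(fy''){\downarrow}.$$

We claim that $u_0\in K$. The set $U(st(W_m),st(W_h),y',f)$ contains $u_0$. Let $u$ be the member of this set that was chosen for $K$. Then $uy\approx u_0y$, and so
$$W_m\,u\,Z_h\ \approx\ W_m\,u\,y\,Z_t\ \approx\ W_m\,u_0\,y\,Z_t\ \approx\ W_m\,u_0\,Z_h\ =\ W .$$
The string $W_muZ_h$ is irreducible, because $st(W_mu)=st(W_h)$. Normal forms are unique, so $u=u_0$. This proves the claim.

If $m\le j$, then $W_{(j,h]}$ is a suffix of $u_0$, and we are done. Suppose that $m>j$. We have
$$(fy''){\downarrow}\,Z_t\ \approx\ u_0\,y\,Z_t\ \approx\ Z_m ,$$
so $s'$ covers $m$ at time $t$. By fact 2, it covers $j$ with a remainder that begins with $W_{(j,m]}$. By the choice of $t$, this remainder is in $G$. Hence $W_{(j,h]}=W_{(j,m]}\,u_0\in GK$. ∎

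We can now prove the main result of this subsection.

**Theorem 1.6.** *Given a convergent forward-closed SRS $R$ and a string $\alpha$, one can construct in polynomial time an NFA that accepts exactly the irreducible fixed points of $\alpha$. In particular, FP is decidable in polynomial time for these systems, and a fixed point can be computed in polynomial time if there is one.*

*Proof.* If $S$ is infinite, output an NFA for the empty set. Otherwise, build the following automaton, whose transitions are labelled by strings.

- The states are the pairs $(y,z)\in GD\times D$.
- The initial state is $(\alpha{\downarrow},\lambda)$.
- A state $(y,z)$ is final iff $y\approx z$.
- For $w\in GD$, there is a transition from $(y,z)$ to $(y',z')$ labelled $w$ iff some letter $a$ satisfies $yw\approx ay'$ and $zw\approx az'$.

By Lemma 1.4, this takes polynomial time.

If a path labelled $Y$ leads from $(y,z)$ to a final state, then $yY\approx zY$, by induction on the length of the path. Hence every accepted string is a fixed point of $\alpha$.

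Conversely, let $W$ be an irreducible fixed point, of length $N$. Apply Lemma 1.2(c) to the run of $\alpha{\downarrow}$ on $W$. Each triple $(j_h,h,g_h)$ is a cut. Put
$$m_h=\max(j_h,h),\qquad y_h=g_h\,W_{(j_h,m_h]},\qquad z_h=W_{(h,m_h]} .$$
By Lemma 1.5, each pair $(y_h,z_h)$ is a state. For $1\le h\le N$, the string $w_h=W_{(m_{h-1},m_h]}$ satisfies
$$y_{h-1}w_h=g_{h-1}W_{(j_{h-1},m_h]}\approx W_{[h]}\,y_h,\qquad z_{h-1}w_h=W_{[h]}\,z_h .$$
It is a suffix of $W_{[h]}z_h$, so it belongs to $GD$. These states therefore form a path with label $w_1\cdots w_N=W$. The path starts at $(y_0,z_0)=(\alpha{\downarrow},\lambda)$. It ends in a final state, since $y_N=g_NZ_{j_N}\approx\lambda=z_N$.

To finish, split the transitions into single letters and take the product with the DFA for the irreducible strings. ∎

### 1.3. Fixed Point Problem for $k$-Bounded Systems

The construction in the next lemma is a version, for strings and with explicit bounds, of the forward closure of [BGLN13].

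**Lemma 1.7.** *(a) Given $k$ and a $k$-bounded system $R$, one can compute in time $(kn)^{O(k)}$ a convergent forward-closed system of size $n^{O(k)}$ with the same congruence and the same irreducible strings.*

*(b) If $R$ is not $k$-bounded for any $k$, then $\mathrm{cost}_R(m)\ge m/n$ for infinitely many $m$.*

*Proof.* Consider a derivation of $\ell\ge1$ steps from an innermost redex $xa$. We claim that it has the form $x'l\to^\ell x'r$, where $x'$ is a prefix of $x$, $l\to^\ell r$, and $l$ is a product of at most $\ell$ prefixes of left-hand sides.

The first step rewrites a suffix of $xa$, so the claim holds for $\ell=1$. A further step cannot take place inside the irreducible string $x'$. If its lhs begins in $x'$, the part that lies in $x'$ is a prefix of that lhs. We transfer this part from $x'$ to the front of $l$ and of $r$. The claim follows by induction.

(a) Consider all products $l$ of at most $k$ prefixes of left-hand sides. Whenever $l$ reaches its normal form in at least one and at most $k$ steps, add the rule $l\to l{\downarrow}$ to $R$. There are at most $n^k$ products, and all strings involved have length at most $2kn$. Exhaustive search therefore takes time $(kn)^{O(k)}$.

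Each new rule abbreviates a nonempty derivation in $R$. So convergence, the congruence and the irreducible strings are preserved. By the claim, the new system is forward-closed.

(b) Apply the claim to a shortest normalization of an innermost redex of cost $\ell$. Then $l$ is an innermost redex of length at most $n\ell$, with normal form $r$. A shorter derivation from $l$ to $r$ would shorten the given one, so $l$ has cost $\ell$. Thus $\mathrm{cost}_R(n\ell)\ge\ell$ for infinitely many $\ell$. ∎

Theorem 1.6 and Lemma 1.7 together give the following upper bounds.

**Theorem 1.8.** *For convergent $k$-bounded systems, with $k$ given, FP is decidable in time $(kn)^{O(k)}|\alpha|^{O(1)}$. A solvable instance has a fixed point of length at most $n^{O(k)}|\alpha|^{O(1)}$. In particular, FP is in polynomial time for every fixed convergent system with $\mathrm{cost}_R(m)=o(m)$.*

By Theorem 1.1, the condition $o(m)$ cannot be relaxed to $O(m)$. We next show that the exponents must grow linearly with $k$.

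Let $H=H_1\oplus\dots\oplus H_k$ be a finite abelian group and $\Gamma$ an alphabet. For each $a\in\Gamma$, let $\varphi_a$ be an endomorphism of $H$ that maps every $H_i$ into itself. For $w\in\Gamma^*$, let $\varphi_w$ apply these maps in the order in which the letters occur in $w$.

Introduce a letter $[h]$ for each nonzero $h\in H_1\cup\dots\cup H_k$, and put $[0]=\lambda$. For $h=h_1+\dots+h_k$ with $h_i\in H_i$, write $[h]=[h_1]\cdots[h_k]$. The system $R_H$ has the following rules, for nonzero $h\in H_i$ and $h'\in H_j$, and for $a\in\Gamma$:
$$[h][h']\to[h+h']\quad(i=j),\qquad [h][h']\to[h'][h]\quad(i>j),\qquad [h]\,a\to a\,[\varphi_a(h)] .$$

**Lemma 1.9.** *The system $R_H$ is convergent and $k$-bounded. For $h_0\in H$, the irreducible fixed points of $[h_0]$ are the strings $w[h]$ with $w\in\Gamma^*$, $h\in H$ and $\varphi_w(h_0)=0$.*

*Proof.* Every rule decreases the length-lexicographic order with $\Gamma<H_1<\dots<H_k$. The irreducible strings are the strings $w[h]$.

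The rules hold in the semidirect product $\Gamma^*\times H$, whose multiplication is
$$(w,h)(w',h')=(ww',\ \varphi_{w'}(h)+h') .$$
In this monoid $w[h]$ denotes $(w,h)$. Distinct irreducible strings are therefore inequivalent, and $R_H$ is convergent.

An appended letter of $\Gamma$ moves past at most $k$ letters. An appended letter of $H_j$ moves past at most $k-j$ letters and takes part in at most one addition. So $R_H$ is $k$-bounded.

Finally, the normal form of $[h_0]\,w[h]$ is $w[\varphi_w(h_0)+h]$. ∎

**Theorem 1.10.** *For every fixed $k$, there are solvable instances of FP with $|\alpha|=k$, over convergent $k$-bounded systems of arbitrarily large size $n$, in which every fixed point has length $\Omega(n^{k/4})$. The implied constant depends on $k$.*

*Proof.* For $r\ge1$, the numbers $m_i=1+i\,r\,k!$, with $1\le i\le k$, are pairwise coprime. Take $H_i=(\mathbb Z/m_i\mathbb Z)^2$ and $\Gamma=\{a,b\}$. On each $H_i$ define
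$$\varphi_a(x,y)=(x+y,\,y),\qquad\varphi_b(x,y)=(x,0).$$
Let every component of $h_0$ be $(1,1)$, and put $\alpha=[h_0]$.

The string $a^t$ sends $(1,1)$ to $(1+t,1)\ne0$. A string $a^tbw'$ sends it to $(1+t,0)$. Hence $\varphi_w(h_0)=0$ iff $w$ begins with a string $a^tb$ such that $m_1\cdots m_k$ divides $t+1$.

The shortest irreducible fixed point thus has length $m_1\cdots m_k\ge r^k$. No rule increases length, so reducible fixed points are no shorter. The alphabet has $O(r^2)$ letters and each lhs has length two, so $n=O(r^4)$. ∎

For the time bound we use the ETH in the following form, which is a consequence of the sparsification lemma [IPZ01]. There is a constant $\gamma>0$ such that satisfiability of 3-CNF formulas, with $r$ variables and clauses in total, cannot be decided in time $O(2^{\gamma r})$.

**Theorem 1.11.** *Assume the ETH. There is $\varepsilon>0$ such that, for every sufficiently large $k$, FP for convergent $k$-bounded systems cannot be decided in time $O(n^{\varepsilon k})$, even when $|\alpha|\le k$.*

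*Proof.* Given a formula, build $r$ complete DFAs, with disjoint state sets, over the alphabet of literals.

- For each variable, a four-state DFA accepts the strings that do not contain both of its literals.
- For each clause, a two-state DFA accepts the strings that contain one of its literals.

The formula is satisfiable iff some string is accepted by all these DFAs.

Give each DFA an additional trap state of its own, which every literal leaves fixed. Divide the DFAs into $k$ groups of at most $\lceil r/k\rceil$ each. Let $H_i$ be the vector space over $\mathbb F_2$ whose basis is the set of states in group $i$. Thus $|H_i|\le2^{5\lceil r/k\rceil}$.

Let $\Gamma$ consist of the literals and a new letter $\#$. For a literal $a$, let $\varphi_a$ be the linear extension of the transitions on $a$. Let $\varphi_\#$ send each accepting state to $0$, and every other state to the trap state of its DFA. Let $h_0$ be the sum of the initial states.

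Different DFAs occupy independent subspaces. Hence $\varphi_w(h_0)=0$ iff $w$ contains $\#$ and the part before its first $\#$ is accepted by every DFA. By Lemma 1.9, $\alpha=[h_0]$ has a fixed point iff the formula is satisfiable.

For fixed $k$, the system $R_H$ has size $n=O(r\,2^{10r/k})$. It can be written down in time $O(2^{Cr/k})$, where $C$ is an absolute constant. Take $\varepsilon=\gamma/20$ and $k\ge2C/\gamma$. An algorithm running in time $O(n^{\varepsilon k})$ would then decide satisfiability in time $2^{\gamma r/2}r^{O(1)}$, a contradiction. ∎

## 2. Common Fixed Point Problem

With several strings, dwindling and forward-closed systems behave differently. The dwindling case rests on the forced-letter argument of [ACHNP21], which we recall in the form needed here.

**Theorem 2.1.** *CFP is decidable in polynomial time for convergent dwindling systems.*

*Proof.* Let $W$ be an irreducible fixed point of $\alpha$, and let $x_0,\dots,x_{|W|}$ be the run of $\alpha{\downarrow}$ on $W$. Each step either appends the input letter or passes to a prefix. So $|x_i|-i$ is nonincreasing, and it ends at $0$.

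If $|x_i|=i$, then all later steps append. Hence $x_i=W_{(0,i]}$, and this prefix is a fixed point. Otherwise $x_i$ and all its successors have at least $i+1$ letters, and their first $i+1$ letters agree. Then $W_{[i+1]}$ is the $(i+1)$-st letter of $x_i$, so it is determined by $\alpha$ and $W_{(0,i]}$.

It follows that all irreducible fixed points of $\alpha$ begin with one and the same shortest fixed point $V(\alpha)$. We can compute it from any fixed point supplied by Theorem 1.6. Every string that begins with $V(\alpha)$ is a fixed point. So a common fixed point exists iff all the strings $V(\alpha_i)$ exist and are prefixes of the longest among them. ∎

**Theorem 2.2.** *For every fixed $k\ge1$, CFP is PSPACE-complete for convergent $k$-bounded systems. Hardness holds already for forward-closed systems whose left-hand sides have length two, with each $\alpha_i$ a single letter. If the number of strings is also fixed, the problem is in polynomial time.*

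*Proof.* Lemma 1.7 and Theorem 1.6 reduce CFP to nonemptiness of the intersection of $r$ NFAs of polynomial size. This gives both upper bounds.

For hardness, we reduce from nonemptiness of the intersection of $r\ge2$ complete DFAs over an alphabet $\Gamma$, which is PSPACE-complete [Koz77]. Let $Q$ be the disjoint union of their state sets, $\delta$ the combined transition function, and $\alpha_i$ the initial state of the $i$-th DFA. With a new letter $\#$, take the rules
$$q\,a\to a\,\delta(q,a)\quad(q\in Q,\ a\in\Gamma),\qquad q\,\#\to\#\quad(q\text{ accepting}),\qquad q\,q'\to q\quad(q,q'\in Q).$$

These rules decrease a length-lexicographic order with $\Gamma<Q$. The overlaps $qq'a$, $qq'\#$ and $qq'q''$ are joinable at $a\,\delta(q,a)$, $q\#$ and $q$, respectively. So the system is convergent. In an innermost redex, the lhs is not preceded by a state, and so one step yields an irreducible string. Hence the system is forward-closed.

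If every DFA accepts $w$, then $w\#$ is a common fixed point.

Conversely, let $W$ be an irreducible common fixed point. It has the form $wBY$, where $w\in\Gamma^*$, $B\in Q\cup\{\lambda\}$, and $Y$ is empty or begins with $\#$. Put $q_i=\delta(\alpha_i,w)$. The normal form of $\alpha_iW$ is $wY$ if $q_i$ is accepting and $Y\ne\lambda$, and it is $wq_iY$ otherwise.

If $B\neq\lambda$, we would have $B=q_1=q_2$, which is impossible because the state sets are disjoint. So $B=\lambda$, and every $q_i$ is accepting. ∎

## Conclusion and Future Work

The polynomial bound for fixed points in dwindling systems extends to all convergent forward-closed string rewriting systems. It extends further to $k$-bounded systems, with an exponent linear in $k$, and under the ETH this growth is necessary. The next possible growth rate of the cost is linear, and there the problem is undecidable for a fixed system. For common fixed points of arbitrarily many strings, PSPACE-hardness begins already with forward-closed systems.

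These bounds concern classes defined by cost. An individual unbounded system may still have an easy fixed point problem, as the monadic system $ab\to b$ shows. It would be interesting to find a natural tractable class that contains both the monadic and the forward-closed systems. We have not tried to minimize the degree of the polynomial in Theorem 1.6. We also do not know whether that theorem extends to the conjugacy equation $\alpha W\approx W\beta$, where the set of powers of $\alpha$ may be infinite.
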